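# Decomposable Markov decision processes: a random-clock fluid approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Mišić showed that a fluid formulation with one block of variables per period bounds the value of a decomposable Markov decision process at least as tightly as approximate linear optimization and Lagrangian relaxation. We index the blocks by the phases of an artificial random clock instead. Appending such phases never weakens their bound and can improve it by an unbounded factor.

Suppose there are $M$ components with at most $n$ states each, rewards are nonnegative, the discount factor is $\beta\ge 1/2$, and each action differs from a reference action on at most $\Delta$ components. Let $H=1/(1-\beta)$. With $O((n+\log M)^3)$ blocks, we obtain a bound and a policy within a factor $O((n+\log M)^4\Delta\sqrt H)$ of each other. For restless bandits with $M=H$ arms, $O(\log\log H)$ states per arm and at most one activation per period, this is the best worst-case ratio of any clock, up to polylogarithmic factors. The period-by-period formulation needs $H/(\log H)^{O(1)}$ blocks to match it.

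## 1. Introduction

In a decomposable Markov decision process (MDP), one action is applied to $M$ components, which then earn rewards and move independently. The joint state space is exponential in $M$, so one looks for tractable upper bounds on the optimal value $J^*$ and for policies that approach them.

Bertsimas and Mišić (2016) proposed a fluid formulation that models the first $T$ periods individually and pools the rest. They compared its value $Z_T^*$ with the alternate Lagrangian relaxation (ALR), approximate linear optimization (ALO) and, for weakly coupled problems, the classical Lagrangian relaxation (CLR). Their Proposition 4 and Theorems 2 and 3, with a result of Adelman and Mersereau (2008), give

$$J^*\le Z_T^*\le Z^*_{ALR}=Z^*_{ALO}\le Z^*_{CLR}.\tag{1}$$

This ordering does not say how far $Z_T^*$ is from $J^*$, or whether a formulation of the same size can do much better. We address both questions and make the following contributions.

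1. We introduce a formulation whose blocks are the phases of a random clock. For every decomposable MDP, it inserts a new bound between $J^*$ and $Z_T^*$ in (1).
2. For nonnegative rewards and $\beta\ge1/2$, we give explicit clocks whose solutions can be rounded to policies. The loss is $\Delta\sqrt H$ times a polynomial in $n$ and $\log M$, and the number of blocks is bounded independently of $\beta$. No achievability, indexability or mixing assumption is needed.
3. We prove lower bounds on restless bandits with $M=H$ arms and at most one activation per period. For fixed $K$ and a large enough fixed number of states, the best clock with $K+1$ phases has worst-case ratio $H^{1/2+\Theta(1/K)}$. The bound $Z_K^*$, which has the same size, has ratio at least $H^{1-\varepsilon}$.

Section 2 reviews related work. Section 3 develops the formulation and its guarantees, Section 4 treats bandits, and Section 5 concludes. Proofs are in the electronic companion.

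## 2. Literature review

*Relaxations.* Lagrangian bounds go back to Whittle (1988). Their relation to ALO was studied by Adelman and Mersereau (2008) and Brown and Zhang (2023). Nadarajah and Cire (2025) give network relaxations that match the ALO bound. Bertsimas and Niño-Mora (2000) tighten Whittle's bound by modeling several arms jointly. Our formulation keeps one set of variables per component, and we make no comparison with that hierarchy.

The closest construction is in Brown and Zhang (2022), whose relaxations condition on an exogenous Markov signal. Their signal is part of the model, whereas ours is designed to tighten the bound. Replacing a fixed date by a sequence of memoryless phases is also familiar from Carr (1998).

*Guarantees.* Fluid bounds with a constraint for every period are asymptotically tight for bandits whose budget grows with the number of arms (Brown and Smith 2020, Zhang and Frazier 2022). For one activation per period, Guha et al. (2010) obtain constant factors for structured classes under the average-reward criterion. Our guarantee allows arbitrary transition probabilities.

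*Techniques.* Our rounding uses random thinning, as in contention resolution (Chekuri et al. 2014), and the square-root distinction between small and large sets from set packing (Halldórsson et al. 2000). It follows simulated single-component trajectories, as do Hong et al. (2023). Proposition 1 is a discrete relative of the steepest increase property of phase-type densities (O'Cinneide 1999, Yao 2002) and of the hitting-time bound of Norris et al. (2017).

## 3. Methodology

### 3.1. Problem definition

There are $M\ge2$ components and a finite action set $\mathcal A$. Component $m$ has a state space $\mathcal S^m$ of size at most $n$. In state $k$ under action $a$, it earns $g^m_{ka}\ge0$ and moves to $k'$ with probability $p^m_{kk'a}$, independently of the other components. The initial state is fixed, and $\alpha^m_k$ indicates whether component $m$ starts in $k$.

Rewards in period $t$ are discounted by $\beta^{t-1}$, and $J^\pi$ is the value of policy $\pi$. We write $H=1/(1-\beta)$. Except in Theorem 1, we assume $\beta\ge1/2$, so that $\beta^H\ge1/4$.

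Fix a reference action $0\in\mathcal A$. Let $I(a)$ be the set of components whose rewards or transition probabilities under $a$ differ from those under $0$, and put

$$\Delta=\max\Big\{1,\ \max_{a\in\mathcal A}|I(a)|\Big\}.$$

A restless bandit that activates at most one arm per period has $\Delta=1$. If exactly one arm must be activated, then $\Delta\le2$.

Let $J^m$ be the optimal value of component $m$ alone. The *solo policy* acts optimally for a component with the largest $J^m$ and earns at least $\max_mJ^m$.

### 3.2. Random-clock formulation

A *clock of length* $K\ge0$ is a vector $\mathbf h=(h_1,\dots,h_K)$ with all $h_j\ge1$. It defines a Markov chain $c(t)$ on the phases $1,\dots,K+1$, with $c(1)=1$. The chain moves from $j\le K$ to $j+1$ with probability $1/h_j$ and otherwise stays put. Phase $K+1$ is absorbing.

Let $\Pi$ be the transition matrix of the clock. Phase $j\le K$ lasts a geometric time $G_j$ with mean $h_j$. With $S_j=G_1+\dots+G_j$ and $S_0=0$, the expected discounted length of phase $j$ is

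$$b_j=\sum_{t\ge1}\beta^{t-1}\mathbb P(c(t)=j)=\frac{\mathbb E[\beta^{S_{j-1}}]}{1-\beta\Pi_{jj}}.\tag{2}$$

We have $\sum_jb_j=H$, and $1/(1-\beta\Pi_{jj})\le h_j$ for $j\le K$.

Let $W(\mathbf h)$ be the optimal value of

$$\begin{aligned}
\underset{\mathbf y,\mathbf A\ge0}{\text{maximize}}\quad&\sum_{j,m,k,a}g^m_{ka}\,y^m_{ka}(j)&&&&\text{(3a)}\\
\text{subject to}\quad&\sum_ay^m_{k'a}(j)=\alpha^m_{k'}\mathbb I\{j=1\}+\beta\sum_i\Pi_{ij}\sum_{k,a}p^m_{kk'a}\,y^m_{ka}(i),&&\forall\,m,k',j,&&\text{(3b)}\\
&\sum_ky^m_{ka}(j)=A_a(j),&&\forall\,m,a,j.&&\text{(3c)}
\end{aligned}$$

This linear optimization problem has $K+1$ blocks of $O(Mn|\mathcal A|)$ variables.

For fixed $m$, the nonnegative solutions of (3b) are exactly the discounted state-action frequencies of component $m$ when it is controlled alone and observes the clock. Such frequencies satisfy (3b) by conditioning on the previous period. Conversely, choose action $a$ in state $(k,j)$ with probability proportional to $y^m_{ka}(j)$, and arbitrarily if these all vanish. The discounted balance equations of this policy have a unique solution, so its frequencies are $\mathbf y^m$. It follows that

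$$\sum_aA_a(j)=b_j\qquad\text{and}\qquad W(\mathbf h)\le M\max_mJ^m.\tag{4}$$

### 3.3. Comparison to other formulations

Write $\mathbf 1^T$ for the clock consisting of $T$ ones. The substitution $y^m_{ka}(j)=\beta^{j-1}x^m_{ka}(j)$ turns problem (3) for this clock into the finite fluid problem of Bertsimas and Mišić (2016). Hence $W(\mathbf 1^T)=Z_T^*$. The empty clock gives the dual of the ALR, and we set $Z_0^*=Z^*_{ALR}$.

**Theorem 1.** *For every decomposable MDP, every clock $\mathbf h$ and every $T\ge0$,*

$$J^*\le W(\mathbf 1^T,\mathbf h)\le\min\{Z_T^*,\,W(\mathbf h)\}.$$

The concatenated clock therefore inherits all the comparisons in (1), as well as any guarantee proved for $W(\mathbf h)$.

### 3.4. Performance guarantee

Constraint (3c) controls only the total use of each action within a phase. The first step toward a policy is to show that this use cannot concentrate in one late period.

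**Proposition 1.** *Let $P$ be a stochastic matrix of order at most $N$, $\alpha$ a probability row vector, $v\ge0$ and $\gamma\in(0,1)$. Put $Q=\gamma P$ and $f(t)=\alpha Q^{t-1}v$. Then:*

*(a) $t f(t)\le N\sum_{s\ge1}f(s)$ for all $t\ge1$;*

*(b) $\sum_{t\ge1}t f(t)\le\big(\sum_{d\ge0}\operatorname{tr}Q^d\big)\sum_{t\ge1}f(t)$.*

The second step merges single-component policies. A *plan* for component $m$ is a randomized, history-dependent policy for that component alone. Its *value* is its expected discounted reward. Plans use independent randomness.

If plan $m$ chooses an action $a$ with $m\in I(a)$, we say that it *requests* $a$. Any other choice is treated as action $0$. A plan also has an *alarm time* $\sigma^m\in\{1,2,\dots,\infty\}$, and whether $\sigma^m\le t$ is known when the action of period $t$ is chosen. Requests in periods $t<\sigma^m$ are *ordinary*.

**Proposition 2.** *Let $B\ge1$ and $D>0$. Suppose that plans of total value $V$ satisfy the following conditions.*

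*(i) The expected number of ordinary requests in period $t$ is at most $\delta_t$, where $\sum_t\delta_t^2\le D^2$.*

*(ii) The expected number of plans that raise an alarm is at most $E$.*

*(iii) For each $m$, either $\sigma^m\equiv1$, or the expected total number of ordinary requests, by all plans, for actions $a$ with $m\in I(a)$ is at most $B$.*

*Then there is a policy $\pi$ with $V\le4(E+B+2D)J^\pi$.*

We need a clock whose phases lengthen quickly but rarely begin too early. For an integer $K\ge1$ and a real $h\ge1$, the *$(K,h)$-ramp* is

$$h_j=\max\{1,\ \rho M^{-6/j}\},\quad j=1,\dots,K,\qquad\text{where }\rho=hM^{6/(K+1)}.\tag{5}$$

**Theorem 2.** *Consider any decomposable MDP with nonnegative rewards and $\beta\ge1/2$.*

*(a) Let $1\le K\le H$ and let $\mathbf h$ be the $(K,H/K)$-ramp. There is a policy $\pi$ with*

$$J^\pi\le J^*\le W(\mathbf h)\le36\sqrt n\,16^n\,K\,M^{3/(K+1)}\,\Delta\sqrt H\;J^\pi.$$

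*(b) Let $\ell=\lceil n+\ln M\rceil$, $h=\max\{1,H/\ell^2\}$ and $L=\lceil2H\ell\rceil$. Let $\mathbf h$ be the $(\ell,h)$-ramp followed by $\lceil L/h\rceil$ entries equal to $h$. This clock has length at most $4\ell^3$, and there is a policy $\pi$ with*

$$J^\pi\le J^*\le W(\mathbf h)\le C\,\ell^4\,\Delta\sqrt H\;J^\pi,$$

*where $C$ is an absolute constant.*

The policies are explicit. They require one solution of (3) and the solo policy. In each period, they use one simulation step and one matrix-vector update per component.

## 4. Application to restless bandit problems

### 4.1. Instance

Fix an integer $r\ge1$ and a real $\tau\ge1$, and put $\theta=\tau^{-1/2}$. There are $M$ identical arms. Action $m$ activates arm $m$, and action $0$ idles.

An arm is *waiting*, *dead*, or in one of the stages $1,\dots,r$. In each period, an arm in a stage *calls* independently with probability $\theta$. The call is part of the observed state, so $n=2r+2$. All arms start out waiting and move as follows.

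- A waiting arm enters stage 1 with probability $1/\tau$.
- An arm in a stage that does not call remains in that stage.
- A calling arm that is not activated dies permanently.
- A calling arm that is activated is promoted with probability $\theta$ and otherwise remains in its stage.

Promotion out of stage $r$ is a *completion*, after which the arm is dead. Activating a calling arm in stage $r$ earns $\theta$, and all other rewards are zero. The value of a policy is thus its expected discounted number of completions.

**Proposition 3.** *For every $\tau\ge1$, this instance satisfies $0<J^*\le18(r+2+\ln M)M^{2^{-r}}$.*

### 4.2. Bound comparison

**Theorem 3.** *Consider the instance above with $M=H$.*

*(a) If $2(r+1)(T+1)\le H$ and $\tau=T+1$, then*

$$Z_T^*\ge\frac{H}{11r\sqrt{T+1}}.$$

*(b) If $8(r+1)(K+1)\le H^{1/(2K+1)}$ and $\tau=4H^{1-1/(2K+1)}$, then every clock of length $K$ has*

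$$W(\mathbf h)\ge\frac{H^{1/2+1/(4K+2)}}{4r(K+1)}.$$

*(c) If $2(r+1)\le H$ and $\tau=H/(2r+2)$, then every clock of any length has $W(\mathbf h)\ge\sqrt{H/(8r+8)}$.*

The instances in (b) and (c) do not depend on the clock. Tuning the clock to the instance therefore cannot avoid these bounds.

**Corollary 1.** *Consider restless bandits with nonnegative rewards, $M=H$ arms, at most $2r+2$ states per arm and at most one activation per period. Let $H\to\infty$.*

*(a) Fix $K\ge1$, $\varepsilon>0$ and $r$ with $2^{-r}<\varepsilon$. For large $H$, the worst-case value of $Z_K^*/J^*$ is at least $H^{1-\varepsilon}$. For the best clock of length $K$, the worst-case value of $W(\mathbf h)/J^*$ is at least $H^{1/2+1/(4K+2)-\varepsilon}$ and is $O(H^{1/2+3/(K+1)})$.*

*(b) Let $r=\lceil\log_2\ln H\rceil$. To guarantee a ratio of $\sqrt H(\log H)^{O(1)}$, a clock length of order $\log H/\log\log H$ is necessary and sufficient. For $Z_T^*$, such a guarantee requires $T\ge H/(\log H)^{O(1)}$. Every clock has worst-case ratio at least $\sqrt H/(\log H)^{O(1)}$.*

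In particular, for fixed $K\ge6$ and small $\varepsilon$, the ratio $Z_K^*/W(\mathbf h)$ grows polynomially in $H$ on the instance of Theorem 3(a) when $\mathbf h$ is the $(K,H/K)$-ramp. The two formulations have equally many variables and constraints.

## 5. Conclusion

Random phases extend the ordering (1) and give a multiplicative guarantee with a number of blocks bounded independently of the discount factor. On the bandit class of Corollary 1(b), they reduce the number of blocks needed from nearly $H$ to order $\log H/\log\log H$.

The gain is one of strength at a given size: we do not claim to beat the countably infinite fluid problem. The guarantee improves on the elementary factor $M$ in (4) only when $\Delta\sqrt H$ is small relative to $M$. The gap between the exponents $1/(4K+2)$ and $3/(K+1)$ remains open.

# Electronic companion

## EC.1. Proofs

We use the following estimate twice. If $G$ is geometric on $\{1,2,\dots\}$ with mean $\mu$ and $\lambda\mu\le1/2$, then

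$$\mathbb E[e^{\lambda G}]=\frac1{1+\mu(e^{-\lambda}-1)}\le\frac1{1-\lambda\mu}\le e^{\lambda\mu+\lambda^2\mu^2}.\tag{EC.1}$$

### EC.1.1. Proof of Theorem 1

Each inequality follows by constructing a feasible solution with the required value. For the first, run an optimal policy alongside an independent clock. With $s^m(t)$ and $a(t)$ denoting its states and actions, set

$$y^m_{ka}(j)=\sum_t\beta^{t-1}\mathbb P\big(s^m(t)=k,\ a(t)=a,\ c(t)=j\big).$$

Conditioning on the previous period gives (3b). The sum over $k$ does not depend on $m$, which gives (3c). The objective value is $J^*$.

For the others, consider clocks $\mathbf h'$ and $\mathbf h''$ with transition matrices $\Pi'$ and $\Pi''$. Suppose $\Lambda$ is a rectangular stochastic matrix with first row $(1,0,\dots,0)$ and $\Pi'\Lambda=\Lambda\Pi''$. Given a feasible $(\mathbf y',\mathbf A')$ for $\mathbf h'$, define

$$\mathbf y''(j)=\sum_i\Lambda_{ij}\mathbf y'(i),\qquad\mathbf A''(j)=\sum_i\Lambda_{ij}\mathbf A'(i).$$

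Multiplying the constraints of phase $i$ by $\Lambda_{ij}$ and summing gives the constraints of phase $j$ for $\mathbf h''$. The objective is preserved because the rows of $\Lambda$ sum to one. Hence $W(\mathbf h')\le W(\mathbf h'')$.

For $\mathbf h'=(\mathbf 1^T,\mathbf h)$ and $\mathbf h''=\mathbf 1^T$, let $\Lambda$ send phase $i$ to $\min\{i,T+1\}$. This proves $W(\mathbf 1^T,\mathbf h)\le Z_T^*$.

For $\mathbf h'=(1,\mathbf h'')$, let row $i+1$ of $\Lambda$ be row $i$ of $\Pi''$. The first row of both $\Pi'\Lambda$ and $\Lambda\Pi''$ is then the first row of $\Pi''$. Row $i+1$ of both is row $i$ of $(\Pi'')^2$. Applying this case $T$ times proves $W(\mathbf 1^T,\mathbf h)\le W(\mathbf h)$. $\square$

### EC.1.2. Proof of Proposition 1

Both parts follow from one convolution inequality. Regard $Q$ as a Markov chain with killing. Let $\phi_u(i)$ be the probability that it first visits state $u$ in period $i$, and put

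$$f_u(t)=\sum_{i\le t}\phi_u(i)(Q^{t-i}v)_u.$$

This is the contribution to $f(t)$ of paths that visit $u$ by period $t$, so $f_u(t)\le f(t)$. Splitting the product $Q^{t-1}$ at each of the $t$ periods gives

$$\begin{aligned}
t f(t)&=\sum_u\sum_{s=1}^t(\alpha Q^{s-1})_u(Q^{t-s}v)_u\\
&=\sum_u\sum_{s=1}^t\sum_{i=1}^s\phi_u(i)(Q^{s-i})_{uu}(Q^{t-s}v)_u\\
&=\sum_u\sum_{d=0}^{t-1}(Q^d)_{uu}f_u(t-d)\ \le\ \sum_{d=0}^{t-1}\operatorname{tr}(Q^d)f(t-d).
\end{aligned}$$

The second step conditions on the first visit to $u$, and the third substitutes $d=s-i$. Part (a) follows from $\operatorname{tr}Q^d\le N$. Part (b) follows by summing over $t$. $\square$

### EC.1.3. Proof of Proposition 2

We construct a policy that carries out each plan in full with probability at least $1/(4\Gamma)$, whatever its trajectory, where $\Gamma=E+B+2D$.

*The policy.* Let $X^m(t)$ be the sum of $\delta_s$ over the periods $s\le t$ in which plan $m$ makes an ordinary request. Call the plan *senior* in period $t$ if $\sigma^m\le t$ or $X^m(t)>D$. Condition (i) gives $\sum_m\mathbb E[X^m(\infty)]\le D^2$. By Markov's inequality and (ii), the expected number of plans that ever become senior is at most $E+D$.

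At the outset, *admit* each plan independently with probability $q=1/(2\Gamma)$. In each period, apply the first applicable rule, breaking ties by index:

1. If an admitted plan is senior, execute its chosen action.
2. If an admitted plan makes a request, execute that request.
3. Execute action $0$.

All plans keep running. Plan $m$ uses the real transitions of component $m$ as long as every executed action has had the same data for $m$ as the planned action. After the first discrepancy, it uses independently simulated transitions.

Given the entire past, the plans' next states are independent and have their prescribed laws. By induction on $t$, the plan trajectories have their original laws and are independent of one another and of the admissions.

*Threats.* Fix $m$. Call a plan $m'\ne m$ a *threat* if at least one of the following occurs.

- Plan $m'$ ever becomes senior.
- It makes an ordinary request in a period in which $m$ makes a request and is not senior.
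- We have $\sigma^m\not\equiv1$, and $m'$ makes an ordinary request for some $a$ with $m\in I(a)$.

Condition on the whole trajectory of plan $m$. By independence, the expected numbers of threats of the first and third kinds are at most $E+D$ and $B$. For the second kind, the expectation is at most the sum of $\delta_t$ over the requests that $m$ makes while not senior. That sum is at most $D$.

The conditional probability that $m$ is admitted and no threat is admitted is therefore at least $q(1-q\Gamma)=1/(4\Gamma)$.

On this event, no other admitted plan is ever senior, so all their requests are ordinary. If $m$ is senior, its action is executed. If it is not senior and makes a request, no other admitted plan makes one, so its action is again executed. Otherwise it plans action $0$, and the executed action $a$ satisfies $m\notin I(a)$.

Component $m$ thus earns all its planned rewards on this event, and nonnegative rewards off it. Taking expectations and summing over $m$ gives $J^\pi\ge V/(4\Gamma)$. $\square$

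### EC.1.4. Proof of Theorem 2

We first verify the conditions of Proposition 2 for plans derived from problem (3), and then establish the properties of the ramp.

Fix an optimal $(\mathbf y,\mathbf A)$ for a clock of length $K$. The *basic plan* of component $m$ runs a private copy of the clock and follows the stationary policy of Section 3.2. The basic plans have total value $W(\mathbf h)$.

Let $f^m_{aj}(t)$ be $\beta^{t-1}$ times the probability that basic plan $m$ is in phase $j$ and chooses $a$ in period $t$. Then $\sum_tf^m_{aj}(t)=A_a(j)$.

**Lemma EC.1.** *Let $t_j,\kappa_j\ge1$. Consider plans with private clocks, total value $V$ and at most $E_0$ expected alarms. Suppose that, whenever $m\in I(a)$, the probability that plan $m$ makes an ordinary request for $a$ in period $t$ and phase $j$ is at most*

$$\kappa_j\,\mathbb I\{t\ge t_j\}\,f^m_{aj}(t).\tag{EC.2}$$

*Then $V\le4\Gamma J^\pi$ for some policy $\pi$, where $U=\sum_j\kappa_jb_j$ and*

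$$\Gamma=E_0+2\Delta\sqrt U+2\Delta\sqrt{n(K+1)}\sum_{j=1}^{K+1}\frac{\kappa_jb_j}{\sqrt{t_j}}.\tag{EC.3}$$

*Proof.* Put $N=n(K+1)$ and $F_j(t)=\sum_a\sum_{m\in I(a)}f^m_{aj}(t)$. By (4), $\sum_tF_j(t)\le\Delta b_j$. Each basic plan is a Markov chain on at most $N$ states, so Proposition 1(a) gives $F_j(t)\le N\Delta b_j/t$. Hence

$$\sum_{t\ge t_j}F_j(t)^2\le\frac{N\Delta^2b_j^2}{t_j}.$$

Set $\delta_t=\sum_j\kappa_j\mathbb I\{t\ge t_j\}F_j(t)$. By the triangle inequality for the Euclidean norm, condition (i) holds with $D=\Delta\sqrt N\sum_j\kappa_jb_j/\sqrt{t_j}$.

Next, put $U_m=\sum_j\kappa_j\sum_{a:\,m\in I(a)}A_a(j)$. Since $\sum_mU_m\le\Delta U$, at most $\Delta\sqrt U$ components have $U_m>\sqrt U$. Reset their alarm times to 1. This preserves (EC.2) and $V$, and condition (ii) holds with $E=E_0+\Delta\sqrt U$.

For any other $m$, the expected number of ordinary requests in condition (iii) is at most

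$$\sum_j\kappa_j\sum_{a:\,m\in I(a)}|I(a)|A_a(j)\le\Delta U_m\le\Delta\sqrt U.$$

Proposition 2 applies with $B=\Delta\sqrt U$. $\square$

**Lemma EC.2.** *For the $(K,h)$-ramp, put $h_{K+1}=h$ and $t_j=\max\{1,\rho M^{-12/j}\}$. For $j\le K+1$, we have $h_j\le h$ and $h_j\le\sqrt{\rho t_j}$. If $\rho\le M^6$, then phase $j$ begins in a period $t<t_j$ with probability at most $1/M$.*

*Proof.* Formula (5) also holds for $j=K+1$. The first two claims follow from it and from $\rho\ge1$.

The last claim is immediate if $t_j=1$, which includes $j\le2$. Otherwise, an early start requires $G_i\le t_j$ for all $i<j$. These events are independent, and

$$\mathbb P(G_i\le t_j)\le t_j/h_i\le M^{-6(2/j-1/i)}.$$

Multiply over $j/2<i<j$. The claim follows because, for $j\ge3$,

$$\sum_{j/2<i<j}\Big(\frac2j-\frac1i\Big)\ge\frac{\sum_{j/2<i<j}(2i-j)}{j(j-1)}=\frac{\lfloor(j-1)^2/4\rfloor}{j(j-1)}\ge\frac16.\qquad\square$$

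**EC.1.4.1. Proof of Part (a).** If $\rho>M^6$, the claimed factor exceeds $\sqrt\rho>M$, and the solo policy suffices by (4). Assume $\rho\le M^6$, and take $t_j$ from Lemma EC.2.

Modify each basic plan so that, after every period, it quits independently with probability $1-\beta$ and chooses $0$ from then on. It raises an alarm in the first period with $t<t_{c(t)}$, where $c$ is its private clock. It reaches period $t$ without quitting with probability $\beta^{t-1}$, so (EC.2) holds with $\kappa_j=1$. Thus $U=H$, and Lemma EC.2 allows $E_0=K$.

We have $b_j\le h_j$ for $j\le K$, and $b_{K+1}\le H=Kh$. Therefore

$$\sum_j\frac{b_j}{\sqrt{t_j}}\le2K\sqrt\rho=2\sqrt{KH}\,M^{3/(K+1)}.$$

Using $K+1\le2K$ and $3+4\sqrt2<9$ in (EC.3), we obtain

$$\Gamma\le9\sqrt n\,K\,M^{3/(K+1)}\Delta\sqrt H.$$

It remains to bound the loss from quitting. Let $f(t)$ be the expected discounted reward of a basic plan in period $t$. Let $Q$ be $\beta$ times its transition matrix. A clock never returns to a phase it has left, so

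$$\sum_{d\ge0}\operatorname{tr}Q^d\le n\sum_j\frac1{1-\beta\Pi_{jj}}\le n(Kh+H)=2nH.$$

By Proposition 1(b) and Jensen's inequality, the modified plan has value at least

$$\sum_t\beta^{t-1}f(t)\ge\beta^{2nH}\sum_tf(t)\ge16^{-n}\sum_tf(t).$$

Summing over components gives $W(\mathbf h)\le16^nV\le4\cdot16^n\,\Gamma J^\pi$. $\square$

**EC.1.4.2. Proof of Part (b).** Here the clock is accurate enough to replace random quitting by a fixed deadline. All implied constants are absolute.

The clock has length $K=\ell+\lceil L/h\rceil$. From $\ell\ge2$, $L\le3H\ell$ and $1\le H/h\le\ell^2$, we get

$$K\le4\ell^3,\qquad L\le Kh\le5H\ell.$$

The ramp parameter satisfies $\rho=hM^{6/(\ell+1)}\le e^6h$. If $\rho>M^6$, then $M<e^3\sqrt H$ and the solo policy suffices. Assume $\rho\le M^6$.

*Accuracy of the clock.* Put $\mu_j=\mathbb E[S_j]$. For $j\le K$ and $\lambda\le\ell/H$,

$$\mathbb E\big[e^{\lambda(S_j-\mu_j)}\big]\le e^{4\lambda^2H^2/\ell}.\tag{EC.4}$$

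Indeed, if $h=1$, the clock is deterministic. Otherwise $\lambda h\le1/\ell\le1/2$ and $Kh^2\le4H^2/\ell$, so (EC.1) applies. Taking $\lambda=\ell/H$, and then $\lambda=\ln\beta\ge-(\ln4)/H$, gives

$$\mathbb P(S_j>\mu_j+7H)\le e^{-3\ell},\qquad\mathbb E[\beta^{S_j}]\le e^4\beta^{\mu_j}.\tag{EC.5}$$

*The plans.* Take $t_j$ from Lemma EC.2 for $j\le\ell+1$, and put $t_j=t_{\ell+1}$ for larger $j$. Put $u_j=\mu_j+7H$ for $j\le K$, and $u_{K+1}=L$.

Each plan follows its basic plan through period $L$ and chooses $0$ afterward. It raises an alarm in the first period $t\le L$ with $t<t_{c(t)}$ or $t>u_{c(t)}$. Then (EC.2) holds with $\kappa_j=\beta^{-u_j}$.

An early alarm requires one of the phases $2,\dots,\ell+1$ to begin early. A late alarm requires $S_j>u_j$ for some $j\le K$. Since $M\le e^\ell$, the expected number of alarms is at most

$$\ell+MKe^{-3\ell}\le\ell+4\ell^3e^{-2\ell}\le\ell+1.$$

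By (2), (EC.5), $h_j\le H$ and $\mu_K\ge L$,

$$\kappa_jb_j\le e^4\beta^{-h_j-7H}h_j=O(h_j)\quad(j\le K),\qquad\kappa_{K+1}b_{K+1}\le e^4H=O(Kh).$$

Thus $U=O(Kh)=O(H\ell)$, and Lemma EC.2 gives $\sum_j\kappa_jb_j/\sqrt{t_j}=O(K\sqrt h)$. Substitution in (EC.3) yields

$$\Gamma=O\big(\ell+\Delta\sqrt{H\ell}+\Delta K\sqrt{nKh}\big)=O(\ell^4\Delta\sqrt H).$$

*The discarded rewards.* Let $\gamma=(1+\beta)/2$, and let $J^m_\gamma$ be the optimal value of component $m$ alone under discount factor $\gamma$. Apply Proposition 1(b) to a stationary policy attaining $J^m_\gamma$. The trace sum is at most $n/(1-\gamma)=2nH$. Evaluating this policy under $\beta$ and using Jensen's inequality gives

$$J^m\ge(\beta/\gamma)^{2nH}J^m_\gamma.$$

We have $\beta/\gamma\le e^{-1/(2H)}$ and $L-2nH\ge2H\ln M$. The $\beta$-discounted reward that any plan for $m$ earns after period $L$ is therefore at most

$$(\beta/\gamma)^LJ^m_\gamma\le(\beta/\gamma)^{L-2nH}J^m\le J^m/M.$$

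Hence $W(\mathbf h)\le V+\max_mJ^m$. Let $\pi$ choose at the outset, with equal probabilities, between the policy of Lemma EC.1 and the solo policy. Then $W(\mathbf h)\le8\Gamma J^\pi$. $\square$

### EC.1.5. Proof of Proposition 3

Serving a single arm has positive value, so $J^*>0$. For the upper bound, we show that frequent service in a stage forces many deaths in that stage.

Fix a policy. Let $\nu_i$ be the expected number of arms that ever enter stage $i$, and let $\nu_{r+1}$ be the expected number of completions.

Given the history just before the current calls are drawn, a living arm leaves its stage, or stops waiting, with probability at least $1/\tau$. Its lifetime is thus stochastically at most a sum of $r+1$ independent geometric variables of mean $\tau$. Put $L=\lceil2\tau(r+1+\ln M)\rceil$. By (EC.1) with $\lambda=1/(2\tau)$, the expected number of arms alive after period $L$ is at most $M2^{r+1}e^{-L/(2\tau)}\le1$.

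Fix $i$, and let $C_t$ be the number of calls in stage $i$ in period $t$. Condition on the set of arms in that stage, and split it into two equal groups and at most one remaining arm. Let $x$ be the probability that a given group contains a call. The conditional probabilities of $C_t\ge1$ and $C_t\ge2$ are at most $2x+\theta$ and at least $x^2$, respectively. By Jensen's inequality,

$$\mathbb P(C_t\ge1)\le\theta+2\sqrt{\mathbb P(C_t\ge2)}.$$

Whenever $C_t\ge2$, an arm in stage $i$ dies. Hence $\sum_t\mathbb P(C_t\ge2)\le\nu_i$. Put $\xi=2(r+2+\ln M)$, so that $1+\theta^2L\le\xi$. The Cauchy–Schwarz inequality gives

$$\nu_{i+1}\le1+\theta\sum_{t\le L}\mathbb P(C_t\ge1)\le1+\theta^2L+2\theta\sqrt{L\nu_i}\le\xi+2\sqrt{\xi\nu_i}.$$

The numbers $x_i=\max\{1,\nu_i/\xi\}$ therefore satisfy $x_1\le M$ and $x_{i+1}\le3\sqrt{x_i}$. It follows that $\nu_{r+1}\le9\xi M^{2^{-r}}$. The policy's value is at most $\nu_{r+1}$. $\square$

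### EC.1.6. Proof of Theorem 3

We build feasible solutions of (3) from single-arm policies. Suppose a single-arm policy that observes the clock has expected discounted number of activations $v_j\le b_j/M$ in every phase $j$.

Use this policy for all arms. Set $A_m(j)=v_j$ for $m\ge1$, and $A_0(j)=b_j-Mv_j$. Assign the active frequencies of arm $m$ to action $m$. Its passive frequencies total $b_j-v_j=\sum_{a\ne m}A_a(j)$, so we can split them among the actions $a\ne m$ in proportion to $A_a(j)$. The result is feasible, and its objective is $M$ times the single-arm value.

A waiting arm whose calls are all served completes in its $Y$th period, where $\mathbb E[Y]=(r+1)\tau$. It uses $r\sqrt\tau$ activations in expectation.

Put $z=1-1/\tau$, and suppose that phase $j$ satisfies

$$(r+1)\tau(1-\beta\Pi_{jj})\le1/2.\tag{EC.6}$$

If the arm is still waiting when phase $j$ begins, select it with probability $\eta$. Serve a selected arm's calls until the phase ends, and make no other activations.

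The discounted probability of selection is $\eta\psi_j$, where $\psi_j=\mathbb E[(\beta z)^{S_{j-1}}]$ and $\psi_1=1$. Thus $v_j\le\eta\psi_jr\sqrt\tau$. Discounted to the time of selection, the expected reward is

$$\mathbb E\big[(\beta\Pi_{jj})^{Y-1}\big]\ge1-(1-\beta\Pi_{jj})\mathbb E[Y]\ge1/2.$$

Choosing the largest $\eta\le1$ with $\eta\psi_jr\sqrt\tau\le b_j/M$ gives

$$W(\mathbf h)\ge\frac12\min\Big\{M\psi_j,\ \frac{b_j}{r\sqrt\tau}\Big\}.\tag{EC.7}$$

**EC.1.6.1. Proof of Part (a).** Take $\mathbf h=\mathbf 1^T$ and $j=T+1$. The hypothesis is (EC.6), and it implies $\beta^T\ge1-T/H\ge1/2$. Hence $b_j\ge H/2$. Since $z^T\ge1/e$, we also have $\psi_j\ge1/(2e)$. The claim follows from (EC.7) and $4e<11$. $\square$

**EC.1.6.2. Proof of Part (b).** Put $\zeta=1/(2K+1)$, and choose $j$ with $b_j\ge H/(K+1)$. By (2),

$$1-\beta\Pi_{jj}\le\frac{K+1}H,\qquad\mathbb E[\beta^{S_{j-1}}]\ge\frac{b_j}H\ge\frac1{K+1}.$$

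The hypothesis gives (EC.6) and $4\le\tau\le H$. The function $x\mapsto(1-x)/(1-zx)$ decreases on $[0,1]$. For every $i<j$, it follows that

$$\frac{\mathbb E[(\beta z)^{G_i}]}{\mathbb E[\beta^{G_i}]}=z\,\frac{1-\beta\Pi_{ii}}{1-z\beta\Pi_{ii}}\ge z\,\frac{1-\beta}{1-z\beta}\ge\frac{\tau-1}{\tau+H}\ge\frac\tau{4H}=H^{-\zeta}.$$

Multiplying at most $K$ such ratios and using $1-K\zeta=(1+\zeta)/2$, we obtain

$$M\psi_j\ge\frac{H^{(1+\zeta)/2}}{K+1}.$$

The choice of $\tau$ gives

$$\frac{b_j}{r\sqrt\tau}\ge\frac{H^{(1+\zeta)/2}}{2r(K+1)}.$$

Now apply (EC.7). $\square$

**EC.1.6.3. Proof of Part (c).** Select the arm in period 1 with probability $\sqrt\tau/M$, and serve all calls of a selected arm. This policy ignores the clock. Its activation probability in each period is at most $\theta\sqrt\tau/M=1/M$, so $v_j\le b_j/M$ for all $j$. Therefore

$$W(\mathbf h)\ge\sqrt\tau\,\mathbb E[\beta^{Y-1}]\ge\sqrt\tau\Big(1-\frac{(r+1)\tau}H\Big)=\sqrt{\frac H{8r+8}}.\qquad\square$$

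### EC.1.7. Proof of Corollary 1

For part (a), Proposition 3 gives $J^*=o(H^\varepsilon)$ on the instances of Section 4.1. The lower bounds follow from Theorem 3(a) and (b). The upper bound is Theorem 2(a) with $\Delta=1$.

For part (b), $H^{2^{-r}}\le e$, so $J^*=O(\log H)$ on those instances. Moreover, $16^n=(\log H)^{O(1)}$. Theorem 2(a) with $K=\lceil\ln H/\ln\ln H\rceil$ gives sufficiency.

For necessity, we may assume $K\le\ln H$. If the hypothesis of Theorem 3(b) fails, then $H^{1/(2K+1)}\le(\log H)^{O(1)}$. If it holds, the assumed guarantee forces the same inequality. In either case, $K=\Omega(\log H/\log\log H)$.

Similarly, if the hypothesis of Theorem 3(a) fails, then $T+1>H/(2r+2)$. If it holds, the assumed guarantee for $Z_T^*$ forces $T\ge H/(\log H)^{O(1)}$. The last assertion follows from Theorem 3(c). $\square$
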